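# When does low-rank accumulation finish? Finite termination of frozen adapters beyond least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank accumulation trains a rank-$r$ adapter, merges it into a frozen matrix, and repeats. For least squares on $n\times m$ weights with $n\le m$, the AccLoRT paper shows that $\lceil n/r\rceil$ exact stages reproduce the full-rank solution. We study how far this finite equivalence extends. For square weights and any real-analytic strongly convex loss, we prove a dichotomy. Either the gradient has the same rank as the error at every point, and accumulation always finishes within $\lceil n/r\rceil$ stages, or rank-one accumulation never finishes from almost every start. For quadratic losses, the first case is exactly that of a Kronecker Hessian. For weighted regression, this also holds for rectangular weights. Larger adapters tolerate departures from Kronecker structure, up to a threshold. Consider strongly convex regression whose missing labels involve at most $p$ outputs and at most $p$ samples, the latter with independent inputs, and let $n\ge p+2r$. Accumulation always finishes if $r$ exceeds the matching number of the missing labels. Otherwise, for almost all label values, it never does.

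## 1 Introduction

ReLoRA (Lialin et al., 2024), Chain of LoRA (Xia et al., 2024) and AccLoRT (Anonymous) build a high-rank weight matrix out of low-rank adapters that are trained one after another and then frozen. AccLoRT supports this design with a finite equivalence. Its Theorem 5.1 shows that, in linear regression, $\lceil n/r\rceil$ exactly solved stages return the ordinary least squares solution.

A rank count suggests that the equivalence is general, since any $n\times m$ matrix is a sum of $\lceil n/r\rceil$ matrices of rank at most $r$. But each adapter is fitted without knowledge of its successors, and later stages may have to repair it. This raises the question: *for which losses does accumulation reach the full-rank optimum in finitely many stages?*

Our contributions are the following.

- **A complete answer for rank-one adapters on square weights.** For an analytic strongly convex loss, termination from a non-null set of starts forces $\operatorname{rank}\nabla L(W)=\operatorname{rank}(W-W^*)$ for all $W$. This identity in turn gives the AccLoRT stage count for every $r$ (Theorem 4.1). It requires a Kronecker Hessian at the optimum. For weighted regression we also treat rectangular weights (Theorem 4.3).
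- **A sharp threshold for larger adapters.** Add or delete measurements confined to $p$ rows and $p$ columns, with $n\ge p+2r$. Generic termination holds exactly when $r$ exceeds the largest rank in their span (Theorem 5.2). One missing label raises the generic stage count to $\lceil (n-1)/(r-1)\rceil$, and to infinity for $r=1$. For positive entrywise weights on square matrices with $n\ge 3r-1$, we locate the threshold within a factor of four (Theorem 5.4).
- **The cost of not finishing.** Changing an isotropic square loss in one direction can force $\Omega(\kappa(n/r)\log(1/\varepsilon))$ exact stages when $r$ is a proper divisor of $n$ and the condition number is $\kappa\ge2$. This matches the standard upper bound (Proposition 5.5).

## 2 Related Works

**Accumulated adapters.** Merging restarted LoRA adapters (Hu et al., 2021) can represent every matrix after $\lceil n/r\rceil$ cycles; see Li et al. (2026). That statement concerns what can be represented, whereas ours concern what stagewise training produces. The AccLoRT theorem rests on reduced rank regression (Izenman, 1975) and on Eckart & Young (1936). The same classical argument covers every Kronecker Hessian after a change of coordinates.

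**Greedy low-rank approximation.** Le Bris et al. (2009) and Cancès et al. (2011) prove convergence of greedy rank-one updates, the latter with a linear rate in finite dimension. Srebro & Jaakkola (2003) observed that entrywise weights destroy the nested structure of best approximations. Failure of nestedness does not exclude finishing after additional stages.

**Deflation and distance geometry.** Stegeman & Comon (2010) show that subtracting a best rank-one approximation can increase tensor rank. The closest work is Horobeţ & Teixeira Turatti (2023), who study the tensors that repeated subtraction of critical rank-one approximations reduces to zero. They fix the Bombieri–Weyl inner product, for which matrices always terminate. We borrow their recursive description of terminating data, which builds on Draisma et al. (2016), and we vary the loss. Kozhasov et al. (2023) also vary the inner product, but count the critical points of a single stage. We know of no earlier converse to finite termination.

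## 3 Theoretical Background

### 3.1 Accumulation runs

Let $1\le r<n\le m$. Let $L:\mathbb R^{n\times m}\to\mathbb R$ be real-analytic and strongly convex, with minimizer $W^*$. Its gradient $g=\nabla L$ is an analytic diffeomorphism. Inner products and norms are Frobenius.

A *run* from $W_0$ is a sequence $W_k=W_{k-1}+X_k$ with $\operatorname{rank}X_k\le r$, whose gradients $G_k=g(W_k)$ satisfy

$$X_k^\top G_k=0,\qquad G_kX_k^\top=0,\qquad \operatorname{rank}X_k=r\ \text{ unless }G_k=0. \tag{1}$$

It *terminates* at the first $k$ with $G_k=0$.

Exact minimization over $X_k$ satisfies (1). The two equations follow by varying $X_k$ to $(I+tA)X_k$ and to $X_k(I+tA)$. If $X_k$ had smaller rank and $G_k\neq0$, a rank-one descent step would improve it. Condition (1) also allows other stationary adapters of rank $r$, so our negative results hold however these are chosen.

Invertible changes of coordinates $W\mapsto RWR'$ preserve runs. A Hessian $H$ is *Kronecker* if $H(X)=PXQ$ with $P,Q$ symmetric positive definite. Ordinary least squares has $P=I$.

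### 3.2 Terminating gradients

Let $\mathcal M_\rho$ and $\Sigma_\rho$ be the sets of matrices of rank exactly $\rho$ and at most $\rho$. Both have dimension $d_\rho=\rho(n+m-\rho)$, and $\mathcal M_\rho$ is connected when $\rho<m$. At a matrix $Y$ of rank $\rho$, the normal space to $\mathcal M_\rho$ is

$$N(Y)=\{Z:\ Y^\top Z=0,\ ZY^\top=0\}.$$

Note that $Z\in N(Y)$ if and only if $Y\in N(Z)$. For $Z\in N(Y)$, the ranks of $Y$ and $Z$ add.

A stage with an adapter of rank $r$ is described by that adapter and the gradient it leaves. These pairs form a connected analytic manifold of dimension $nm$,

$$\mathcal S=\{(X,G'):\ X\in\mathcal M_r,\ G'\in N(X)\}.$$

The gradient before the stage is $\Phi(X,G')=g(g^{-1}(G')-X)$. For a quadratic loss it equals $G'-HX$.

Let $T_k$ be the set of gradients from which some run terminates within $k$ stages. Then $T_0=\{0\}$ and

$$T_{k+1}=\Phi\big(\{(X,G')\in\mathcal S:G'\in T_k\}\big)\ \cup\ g(W^*+\Sigma_{r-1}). \tag{2}$$

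Dimension means Hausdorff dimension. We call $T$ *$\rho$-thin* if $\dim(T\cap\Sigma_\rho)\le d_\rho-1$. We use two standard facts.

**Lemma 3.1.** *Let $\varphi$ be an analytic map from a connected analytic manifold $\mathcal M$ to a Euclidean space.*

1. *Its zero set is a countable union of connected analytic submanifolds. They have dimension less than $\dim\mathcal M$ unless $\varphi\equiv0$.*
2. *If $d\varphi$ has maximal rank $\varrho$ and $\dim Z\le\varrho-1$, then $\dim\varphi^{-1}(Z)\le\dim\mathcal M-1$.*

Part 1 follows from Łojasiewicz's structure theorem (Krantz & Parks, 2002). For part 2, discard the proper analytic subset where the rank drops and apply the constant rank theorem.

**Lemma 3.2.** *If $T_k$ is $(n-r)$-thin, then $T_{k+1}$ is a null set.*

*Proof.* The projection $(X,G')\mapsto G'$ maps $\mathcal S$ onto $\Sigma_{n-r}$, so its maximal rank is $d_{n-r}$. Apply Lemma 3.1 to (2). ∎

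To rule out termination from almost every start, it therefore suffices to show that every $T_k$ is $(n-r)$-thin.

## 4 Rank-One Accumulation

### 4.1 A dichotomy for square weights

**Theorem 4.1.** *Let $n=m\ge2$, and let $L$ be real-analytic and strongly convex. The following are equivalent.*

- *(a) For $r=1$, the set of starts from which some run terminates is not a null set.*
- *(b) $\operatorname{rank}\nabla L(W)=\operatorname{rank}(W-W^*)$ for all $W$.*
- *(c) For every $r$ and every start, every run terminates after exactly $\lceil\operatorname{rank}(W_0-W^*)/r\rceil$ stages.*

The proof is in Appendix A. Statement (a) places no bound on the number of stages, so additional stages do not enlarge the class of losses that finish.

The idea is that after one stage the gradient is a generic singular matrix. To reach zero, the set of possible gradients must lose dimension at some later stage. There is only one way for this to happen for the first time, and it is rigid enough to force (b).

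**Corollary 4.2.** *In Theorem 4.1, the conditions imply that $\nabla^2L(W^*)$ is Kronecker. For quadratic losses they are equivalent to this.*

*Proof.* By (b), $H(X)=\lim_{t\to0}g(W^*+tX)/t$ is singular whenever $X$ is. An invertible linear map with this property has the form $PXQ$ or $PX^\top Q$ (Dieudonné, 1949). In the second form, $\langle uv^\top,H(uv^\top)\rangle=0$ whenever $u\perp Pv$, which contradicts positivity. In the first, self-adjointness makes $P,Q$ both symmetric or both skew. Positivity of $(u^\top Pu)(v^\top Qv)$ makes them symmetric and definite of the same sign. Conversely, a Kronecker quadratic satisfies (b). ∎

**Cross-entropy.** Consider square softmax regression with weight decay $\lambda>0$, on inputs $x_t$ with positive entries. Its Hessian is
$$H(X)=\lambda X+\sum_tS_tXx_tx_t^\top,\qquad S_t\mathbf 1=0,\quad\operatorname{tr}S_t>0.$$
Suppose $H(X)=PXQ$. Then $H(\mathbf 1v^\top)=\lambda\mathbf 1v^\top$ forces $Q$ to be scalar. Tracing over the output index shows that $\sum_t(\operatorname{tr}S_t)x_tx_t^\top$ is scalar, although all its entries are positive. Hence, from almost every start, rank-one accumulation never finishes on this loss.

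### 4.2 Weighted regression of any shape

**Theorem 4.3.** *Let $2\le n\le m$ and $r=1$. Let $L$ be a strongly convex quadratic with Hessian $H(X)=\sum_tS_tXA_t$, where all $S_t,A_t$ are symmetric. If $H$ is Kronecker, every run terminates within $n$ stages. Otherwise, from almost every start, no run terminates.*

The proof is in Appendix C. The theorem covers every strongly convex loss $\sum_t(Wx_t-y_t)^\top S_t(Wx_t-y_t)$ with symmetric $S_t$.

## 5 Accumulation with Larger Adapters

In this section $L$ is a strongly convex quadratic with Hessian $H$.

### 5.1 Termination beyond Kronecker Hessians

**Proposition 5.1.** *Let $H(X)=PXQ+K(X)$, with $P,Q$ symmetric positive definite and $\operatorname{rank}K(X)\le s<r$ for all $X$. Every run terminates within $\lceil(n-s)/(r-s)\rceil$ stages.*

*Proof.* Change coordinates so that $P$ and $Q$ are identities. Then
$$G_k-X_k=G_{k-1}+K(X_k). \tag{3}$$
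If $G_k\ne0$, the left side has rank $\operatorname{rank}G_k+r$. Each such stage therefore lowers the rank of the gradient by at least $r-s$. Since $\operatorname{rank}G_1\le n-r$, we get $1\le\operatorname{rank}G_k\le n-s-k(r-s)$. ∎

The case $s=0$ gives the AccLoRT count. The next theorem shows that the condition $s<r$ cannot be relaxed, and that the slowdown is real.

### 5.2 A sharp threshold

**Theorem 5.2.** *Let*
$$H(X)=PXQ\pm\sum_i\langle Z_i,X\rangle Z_i,$$
*with $P,Q$ symmetric positive definite and one sign for the whole sum. Suppose the column spaces of the $Z_i$ together span at most $p$ dimensions, as do their row spaces, and $n\ge p+2r$. Let $s$ be the largest rank in $\operatorname{span}\{Z_i\}$.*

1. *If $r>s$, every run terminates within $\lceil(n-s)/(r-s)\rceil$ stages.*
2. *If $r\le s$, then from almost every start no run terminates.*
3. *If $r>s=p\ge1$, then from almost every start every run needs at least $\lceil(n-3s+2)/(r-s)\rceil$ stages.*

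Part 1 is Proposition 5.1. Parts 2 and 3 are proved in Appendix D.

**Corollary 5.3 (Missing labels).** *Let $W_0=0$, and let*
$$L(W)=\tfrac12\sum_{(i,t)\notin\Omega}\big((Wx_t)_i-y_{it}\big)^2$$
*be strongly convex. Suppose $\Omega$ involves at most $p$ outputs and at most $p$ samples, the inputs of these samples are linearly independent, and $n\ge p+2r$. Let $s$ be the matching number of $\Omega$, that is, the largest number of missing labels with distinct outputs and distinct samples.*

*If $r>s$, every run terminates. If $r\le s$, then for almost all labels no run terminates. If exactly one label is missing and $r\ge2$, then for almost all labels every run takes exactly $\lceil(n-1)/(r-1)\rceil$ stages.*

*Proof.* Take $P=I$, $Q=\sum_tx_tx_t^\top$, and the deleted measurements $e_ix_t^\top$ for $(i,t)\in\Omega$. The largest rank in their span is the largest rank of a matrix supported on $\Omega$, which is its matching number. The gradient at zero is a surjective linear function of the labels, so null sets pull back to null sets. For one missing label, take $p=s=1$; the bounds in parts 1 and 3 then agree. ∎

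### 5.3 Entrywise weights

The same method handles perturbations that affect every entry.

**Theorem 5.4.** *Let $n=m$ and $L(W)=\frac12\sum_{ij}w_{ij}(W-W^*)_{ij}^2$, with all $w_{ij}>0$. Let $\nu$ be the largest number of invertible $2\times2$ submatrices of $w$ on pairwise disjoint rows and pairwise disjoint columns. If $r>4\nu$, every run terminates. If $r\le\nu$ and $n\ge3r-1$, then from almost every start no run terminates.*

The proof is in Appendix E.

### 5.4 The number of stages needed for a given accuracy

Let $\kappa$ be the condition number of $H$. Stepping along the top $r$ singular components of the gradient shows that an exact stage multiplies $L-L(W^*)$ by at most $1-r/(\kappa n)$. For $\kappa\ge2$, the following example shows that this standard rate has the right order.

**Proposition 5.5.** *Let $n=m=qr$ with $q\ge2$, and let $\kappa>1$. The Hessian $H(X)=X-(1-1/\kappa)(\operatorname{tr}X/n)I$ has condition number $\kappa$. There is a start $W_0\neq W^*$ from which each exact stage has a unique minimizer and, for all $k$,*
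$$L(W_k)-L(W^*)\ge\exp\!\Big(-\frac{4k}{(\kappa-1)(q-1)}\Big)\big(L(W_0)-L(W^*)\big).$$

The proof is in Appendix F. The example adapts the permutation-invariant quadratics used to study cyclic coordinate descent (Lee & Wright, 2019).

## 6 Conclusion

For rank-one adapters on square weights and analytic strongly convex losses, the finite equivalence of AccLoRT holds exactly when the gradient preserves rank. Larger adapters can absorb a low-rank departure from Kronecker structure, and in regression with localized missing labels the threshold is a matching number.

We have not classified all Hessians for $r\ge2$, nor all rectangular losses for $r=1$. Our results concern one weight matrix and stages solved to stationarity. They make no claim about transformer training with a fixed number of optimizer steps per stage.

## References

- Anonymous. AccLoRT: Pretraining and tuning of large language models from accumulation of low-rank weights. Manuscript.
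- Cancès, Ehrlacher, Lelièvre (2011). Convergence of a greedy algorithm for high-dimensional convex nonlinear problems. arXiv:1004.0095.
- Dieudonné (1949). Sur une généralisation du groupe orthogonal à quatre variables. *Arch. Math.*
- Draisma, Horobeţ, Ottaviani, Sturmfels, Thomas (2016). The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*
- Eckart, Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika.*
- Horobeţ, Teixeira Turatti (2023). When does subtracting a rank-one approximation decrease tensor rank? arXiv:2303.14985.
- Hu et al. (2021). LoRA: Low-rank adaptation of large language models. arXiv:2106.09685.
- Izenman (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*
- Kozhasov, Muniz, Qi, Sodomaco (2023). On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105.
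- Krantz, Parks (2002). *A Primer of Real Analytic Functions.*
- Le Bris, Lelièvre, Maday (2009). Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations. arXiv:0811.0474.
- Lee, Wright (2019). Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.*
- Li, Sha, Yang, Shi (2026). A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728.
- Lialin et al. (2024). ReLoRA: High-rank training through low-rank updates. *ICLR.*
- Marsaglia (1964). Bounds for the rank of the sum of two matrices. Technical report.
- Srebro, Jaakkola (2003). Weighted low-rank approximations. *ICML.*
- Stegeman, Comon (2010). Subtracting a best rank-1 approximation may increase tensor rank. arXiv:0906.0483.
- Xia, Qin, Hazan (2024). Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv:2401.04151.

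## A Proof of Theorem 4.1

The implication (c) ⇒ (a) is immediate.

### A.1 Rank preservation gives termination

Assume (b), and write $E_k=W_k-W^*$. Suppose $G_k\neq0$. By (b), the Hessian at $W_k$ maps the tangent space of the rank manifold at $E_k$ into the tangent space at $G_k$.

Suppose a nonzero $u$ lies in both $\operatorname{col}E_k$ and $\operatorname{col}X_k$, and take a nonzero $v\in\operatorname{row}X_k$. Then $uv^\top$ is tangent at $E_k$ and, by (1), normal at $G_k$. Thus $\langle uv^\top,\nabla^2L(W_k)(uv^\top)\rangle=0$, contradicting strong convexity.

So the column spaces of $E_k$ and $X_k$ meet trivially. The same argument applies to their row spaces. Ranks add under these two conditions (Marsaglia, 1964), so
$$\operatorname{rank}E_{k-1}=\operatorname{rank}E_k+r>r.$$
If instead $G_k=0$, then $E_{k-1}=-X_k$ has rank at most $r$. This proves (c).

### A.2 Termination gives rank preservation

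Let $r=1$, and let $\mathcal S_c\subset\mathcal S$ be the part where $G'$ has corank $c$. Since $G'$ is an arbitrary element of $N(X)\cong\mathbb R^{(n-1)\times(n-1)}$,
$$\dim\mathcal S_c=n^2-(c-1)^2.$$
The manifold $\mathcal S_2$ is connected. Put $f=\det\circ\,\Phi$. We show that (a) fails if $f\not\equiv0$ on $\mathcal S_2$, and that (b) holds otherwise.

**Case 1: $f\not\equiv0$ on $\mathcal S_2$.** We prove by induction that $\dim(T_k\cap\Sigma_{n-1})\le n^2-2$. This holds for $k=0$. By (2), it suffices to establish the same bound for
$$\{(X,G')\in\mathcal S:\ f(X,G')=0,\ G'\in T_k\}.$$

The strata with $c\ge3$ have dimension at most $n^2-4$. The zero set of $f$ in $\mathcal S_2$ has dimension at most $n^2-2$ by Lemma 3.1.

On $\mathcal S_1$, fix $G'$. The space $N(G')$ is a line, spanned by the cofactor matrix $Y$ of $G'$. The analytic function $t\mapsto\det g(g^{-1}(G')-tY)$ has derivative
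$$-\langle Y,\nabla^2L(g^{-1}(G'))Y\rangle<0$$
at zero, so it has countably many zeros. Thus the projection from $\{f=0\}\cap\mathcal S_1$ to $\Sigma_{n-1}$ has countable fibers.

Decompose this zero set into countably many connected analytic submanifolds. On each, the maximal rank of the projection equals the dimension of the piece, which is therefore at most $n^2-1$. Pieces of smaller dimension already satisfy the bound. On a piece of dimension $n^2-1$, Lemma 3.1 and the induction hypothesis show that the preimage of $T_k$ has dimension at most $n^2-2$.

This completes the induction. By Lemma 3.2, every $T_k$ is null. Since $g$ is a diffeomorphism, (a) fails.

**Case 2: $f\equiv0$ on $\mathcal S_2$.** Fix $X_0\in\mathcal M_1$.

*Step 1: $\Phi$ is a diffeomorphism near $(X_0,0)$.* A tangent vector there is a pair $(\dot X,\dot G)$, with $\dot X$ tangent and $\dot G$ normal to $\mathcal M_1$ at $X_0$. If $d\Phi$ annihilates it, then $\dot G=\nabla^2L(W^*)\dot X$. Pairing with $\dot X$ gives $\dot X=0$, and hence $\dot G=0$. The dimensions agree, which proves the claim.

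*Step 2: in this neighborhood,*
$$\operatorname{rank}\Phi(X,G')\le\operatorname{rank}G'+1. \tag{4}$$
Use local frames to write $G'\in N(X)$ as an $(n-1)\times(n-1)$ matrix $F$. By continuity, $f$ vanishes wherever $\det F=0$.

Consider a point with $\operatorname{rank}F=\rho\le n-2$. Choose coordinates centered there that include the Schur complement $S$ of an invertible $\rho\times\rho$ submatrix of $F$. The lowest nonzero homogeneous Taylor term of $f$ vanishes on the cone $\{\det S=0\}$. The determinant is irreducible and changes sign, so this term is divisible by $\det S$. Hence $f$ vanishes to order at least $n-1-\rho$.

The order of vanishing of the determinant at a matrix equals its corank, and local diffeomorphisms preserve this order. This proves (4) for $\rho\le n-2$. For $\rho=n-1$ it is trivial.

*Step 3: $g^{-1}(\mathcal M_\rho)\subset W^*+\Sigma_\rho$ for every $\rho$.* This is clear for $\rho=0$ and $\rho=n$. Assume it for some $\rho\le n-2$. The nearby pairs with $\operatorname{rank}G'=\rho$ form a manifold of dimension
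$$2n-1+\rho(2n-2-\rho)=d_{\rho+1}.$$
By Steps 1 and 2, their image under $\Phi$ contains a nonempty open subset of $\mathcal M_{\rho+1}$. For $G=\Phi(X,G')$ in this subset,
$$g^{-1}(G)-W^*=(g^{-1}(G')-W^*)-X$$
has rank at most $\rho+1$. Vanishing of minors is an analytic condition, so the bound extends to the connected manifold $\mathcal M_{\rho+1}$.

*Step 4: the reverse inequality.* For $\rho<n$, the diffeomorphism $G\mapsto g^{-1}(G)-W^*$ sends $\mathcal M_\rho$ into $\Sigma_\rho$. By dimension, its image contains a nonempty open subset of $\mathcal M_\rho$. On that subset, $\operatorname{rank}g(W^*+E)\le\rho$. Analytic continuation extends this to every $E\in\mathcal M_\rho$. Together with Step 3, this gives (b). ∎

## B A Certificate for Non-Termination

From here on, $L$ is quadratic and all sets $T_k$ are semialgebraic. For subspaces $\mathcal U,\mathcal V$, let $\mathcal U\otimes\mathcal V$ denote the matrices with columns in $\mathcal U$ and rows in $\mathcal V$.

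Let $1\le c\le r$. A *$c$-certificate* is a pair $(X,G')\in\mathcal S$ such that, with $G=G'-HX$,

- $\operatorname{rank}G'=n-r$ and $\operatorname{rank}G=n-c$;
- $\operatorname{col}X\cap\ker G^\top=0$;
- no nonzero element of $N(G)$ is orthogonal to $H(N(G'))$.

One such pair controls all generic stages of its type.

**Lemma B.1.** *Suppose $n\ge r+2c-1$ and a $c$-certificate exists. If $T_k$ is $(n-r)$-thin, then $T_{k+1}$ is $(n-c)$-thin. In particular, if $n\ge3r-1$ and an $r$-certificate exists, then from almost every start no run terminates.*

*Proof.* The second set in (2) has dimension $d_{r-1}<d_{n-c}$. For the first, consider triples $(\mathcal U,X,G')$, where $(X,G')\in\mathcal S$ and $\mathcal U$ is a $c$-dimensional subspace of $\ker G^\top$. Let $\mathcal C_j$ consist of those for which $\mathcal U_0=\mathcal U\cap\operatorname{col}X$ has dimension $j$.

*Dimension of $\mathcal C_j$.* Let $\bar X$ be the projection of $X$ onto $\mathcal U^\perp\otimes\mathbb R^m$. It has rank $r-j$; call its row space $\mathcal V$. Projecting the columns of $X$ only off $\mathcal U_0$ also gives rank $r-j$, and therefore the same row space. Consequently
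$$X-\bar X\in\mathcal W:=\mathcal U\otimes\mathcal V+\mathcal U_0\otimes\mathbb R^m.$$
Both $G$ and $G'$ are orthogonal to $\mathcal W$, hence so is $HX$. Since $H$ is positive definite, $(\mathcal U,\mathcal U_0,\bar X)$ determines $X$.

The rows of $G'$ are orthogonal to $\operatorname{row}X$. Moreover, $u^\top G'$ is prescribed for all $u\in\mathcal U+\operatorname{col}X$, a space of dimension $r+c-j$. Counting the choices of $\mathcal U,\mathcal U_0,\bar X,G'$ in this order gives
$$\begin{aligned}\dim\mathcal C_j&\le c(n-c)+j(c-j)+(r-j)(n-c+m-r+j)+(n-r-c+j)(m-r)\\&=d_{n-c}-j(n-r-2c+2j).\end{aligned}$$
For $j\ge1$, this is at most $d_{n-c}-1$.

For $j=0$, every choice of $(\mathcal U,\bar X)$ occurs. Indeed, $HX\perp\mathcal U\otimes\mathcal V$ is exactly the compatibility condition for the prescribed rows of $G'$. So $\mathcal C_0$ is an affine bundle over the manifold of pairs $(\mathcal U,\bar X)$. That manifold is connected because $r\le n-c<m$. Thus $\mathcal C_0$ is a connected analytic manifold of dimension $d_{n-c}$.

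*The projection of $\mathcal C_0$.* Near the certificate, $\mathcal S\to\mathcal M_{n-r}$ is a submersion whose fiber over $G'$ is open in $N(G')$. The third certificate condition says that $\Phi$, restricted to this fiber, is transverse to $\mathcal M_{n-c}$ at $G$.

By the implicit function theorem, every nearby $G''\in\mathcal M_{n-r}$ has a nearby $X''\in N(G'')$ with $G''-HX''\in\mathcal M_{n-c}$. The second certificate condition persists, so these triples lie in $\mathcal C_0$. The projection $\mathcal C_0\to\Sigma_{n-r}$ therefore has maximal rank $d_{n-r}$. By Lemma 3.1, the preimage of $T_k$ has dimension at most $d_{n-c}-1$.

This proves the first assertion. The second follows by induction from $T_0=\{0\}$ and Lemma 3.2. ∎

For square matrices, the following lemma produces certificates.

**Lemma B.2.** *Let $n=m$, let $U,V,U_1,V_1\in\mathbb R^{n\times r}$, and put $X=UV^\top$. Suppose that*

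- *$U_1^\top(HX)V=0$ and $U^\top(HX)V_1=0$;*
- *$U^\top(HX)V$ and $U_1^\top(HX)V_1$ are invertible;*
- *the linear map $C\mapsto U_1^\top H(UCV^\top)V_1$ is invertible.*

*Then $X$ belongs to an $r$-certificate with $\ker G^\top=\operatorname{col}U_1$ and $\ker G=\operatorname{col}V_1$.*

*Proof.* The first two conditions show that $[U,U_1]$ and $[V,V_1]$ have independent columns. Extend them to bases. View $HX$ as a bilinear form in these bases, with blocks $B_{ab}$ for $a,b\in\{0,1,2\}$. Then $B_{01}=B_{10}=0$. In the same bases, define $G'$ by
$$G'=\begin{pmatrix}0&0&0\\0&B_{11}&B_{12}\\0&B_{21}&\tau I\end{pmatrix},\qquad\text{so that}\qquad G=\begin{pmatrix}-B_{00}&0&-B_{02}\\0&0&0\\-B_{20}&0&\tau I-B_{22}\end{pmatrix}.$$
For large $\tau$, both matrices have corank $r$. Their normal spaces are $\{UCV^\top\}$ and $\{U_1CV_1^\top\}$ respectively, so the last hypothesis completes the certificate. ∎

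## C Proof of Theorem 4.3

The Kronecker case follows from Proposition 5.1. Otherwise we construct a $1$-certificate.

Put $H[u',u]=\sum_t(u'^\top S_tu)A_t$. This matrix is symmetric, and $H[u',u]=H[u,u']$.

Suppose $H[u',u]$ were a multiple of $H[u,u]$ for all $u'$ and all $u\neq0$. For $u$ near a fixed $u_0\ne0$, the nonzero matrix $H[u,u_0]$ would be a multiple of both $H[u,u]$ and $H[u_0,u_0]$. Then $H[u,u]$ would be a multiple of $H[u_0,u_0]$ near $u_0$, and hence everywhere. Polarization would make $H$ Kronecker.

We may therefore change coordinates so that the matrices $F_i=H[e_i,e_1]$ satisfy $F_1=I$, with $F_2$ not scalar. Choose a unit vector $v$ such that $\beta=v^\top F_2v$ is not an eigenvalue of $F_2$. Put $\Gamma=F_2-\beta I$.

The symmetric form $\Gamma^{-1}$ has rank at least $m-2\ge n-2$ on $v^\perp$. Choose $z_3,\dots,z_n\perp v$ such that the matrix $(z_i^\top\Gamma^{-1}z_j)$ is invertible.

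Let $X=e_1v^\top$, and let $G'$ have rows
$$0,\quad\Gamma v,\quad\tau z_3,\ \dots,\ \tau z_n.$$
Then $G'\in N(X)$. The rows of $G=G'-HX$ are $-v$, $-\beta v$, and $\tau z_i-F_iv$ for $i\ge3$. Thus $u=e_2-\beta e_1$ lies in $\ker G^\top$.

Let $R'$ have rows $\Gamma v,\tau z_3,\dots,\tau z_n$, and let $R$ have rows $v,\tau z_3-F_3v,\dots,\tau z_n-F_nv$. In $R'\Gamma^{-1}R^\top$, the top-left entry is $1$, the first row is $O(1)$, and the first column is $O(\tau)$. The Schur complement of the top-left entry is
$$\tau^2(z_i^\top\Gamma^{-1}z_j)+O(\tau).$$
Hence $R'\Gamma^{-1}R^\top$ is invertible for large $\tau$. It follows that $G$ and $G'$ have rank $n-1$, with
$$N(G)=u\otimes\ker R,\qquad N(G')=e_1\otimes\ker R'.$$

Finally, $\langle ub^\top,H(e_1b'^\top)\rangle=b^\top\Gamma b'$. Suppose $b\in\ker R$ makes this vanish for all $b'\in\ker R'$. Then $\Gamma b=R'^\top y$ for some $y$, so $R\Gamma^{-1}R'^\top y=0$. This forces $y=0$ and $b=0$. We have a $1$-certificate, and Lemma B.1 applies. ∎

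## D Proof of Theorem 5.2

Change coordinates so that $H=\mathrm{Id}+K$, with every $Z_i$ supported in the top-left $p\times p$ corner.

### D.1 Constructing a certificate

Let $c=\min(r,s)\ge1$. We show that a $c$-certificate exists whenever $n\ge p+r$.

Choose $A,A'\in\mathbb R^{p\times c}$ such that $A^\top ZA'$ is invertible for some $Z\in\operatorname{span}\{Z_i\}$. Consider the operator
$$\mathcal K(C)=A^\top K(ACA'^\top)A'=\pm\sum_i\langle A^\top Z_iA',C\rangle\,A^\top Z_iA'.$$
Because the signs agree, its range is the span of the matrices $A^\top Z_iA'$. So for generic $C$, both $C$ and $\mathcal K(C)$ are invertible. Replacing $A$ by $AC$, we may assume that $M=\mathcal K(I)$ is invertible.

First work in the top-left block of size $p+c$, with adapter rank $c$. For large $\lambda$, set
$$U=\begin{pmatrix}A\\(\lambda I-A^\top A)^{1/2}\end{pmatrix},\qquad V=\begin{pmatrix}A'\\(\lambda I-A'^\top A')^{1/2}\end{pmatrix}.$$
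Then $U^\top U=V^\top V=\lambda I$. Give $U_1$ and $V_1$ the same upper blocks $A$ and $A'$. Choose their lower blocks so that
$$U_1^\top U=V^\top V_1=-M/\lambda.$$
This is possible because the lower blocks of $U$ and $V$ are invertible. For $X_0=UV^\top$,
$$U_1^\top(HX_0)V=U^\top(HX_0)V_1=0,\qquad U^\top(HX_0)V=\lambda^2I+M,$$
$$U_1^\top H(UCV^\top)V_1=\mathcal K(C)+\lambda^{-2}MCM.$$

The determinant of the last operator is a polynomial in $\lambda^{-2}$ with leading coefficient $(\det M)^{2c}\neq0$. So the operator is invertible for all large $\lambda$. The matrices $\lambda^2I+M$ and $U_1^\top(HX_0)V_1=M+\lambda^{-2}M^2$ are also invertible for large $\lambda$. Lemma B.2 gives a certificate $(X_0,G_0')$ in this block.

Now set
$$X=\operatorname{diag}(X_0,I_{r-c},0),\qquad G'=\operatorname{diag}(G_0',0,I_{n-p-r}),$$
and append $m-n$ zero columns to both. Then $G'$ has rank $n-r$, and $G$ has rank $n-c$ with the same left kernel as in the block.

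The space $N(G)$ gains only the matrices $U_1C$ supported on the appended columns. These pair with the corresponding matrices $UC'\in N(G')$ through the invertible matrix $U_1^\top U$, and there are no cross terms with the original block. Thus $(X,G')$ is a $c$-certificate.

### D.2 Part 2

Here $c=r\le s\le p$, so $n\ge p+2r\ge3r$. Apply Lemma B.1. ∎

### D.3 Part 3

Let $p=s<r$ and $n'=n-r+s$. Write $T_k'$ for the terminating sets of the problem restricted to the top-left $n'\times n'$ block.

**Claim.** *If $n'\ge r+2s-1$ and $T_k'$ is $(n'-r)$-thin, then $T_{k+1}$ is $(n-r)$-thin.*

Since $n'\ge p+r$, the restricted problem has an $s$-certificate. By Lemma B.1, $T'_{k+1}$ is $(n'-s)$-thin, and $n'-s=n-r$.

Suppose $T_{k+1}$ is not $(n-r)$-thin. Being semialgebraic, it contains a nonempty open subset of $\mathcal M_{n-r}$. It is invariant under orthogonal transformations of the last $n-s$ rows and of the last $m-s$ columns. These can move any matrix of rank $n-r$ into the $n'\times n'$ block. Hence $T_{k+1}$ contains a nonempty open set of matrices of rank $n-r$ in that block.

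A run whose gradient starts in the block stays there. Indeed, the right side of (3) lies in the block. The two terms on its left have orthogonal column spaces and orthogonal row spaces, so each lies in the block. The open set is therefore contained in $T'_{k+1}$, a contradiction. This proves the claim.

Let $\ell=\lfloor(n-r-2s+1)/(r-s)\rfloor\ge0$. The sizes $n-i(r-s)$, for $0\le i\le\ell$, are all at least $r+2s-1>r$. Start from $T_0=\{0\}$ at the smallest size and apply the claim $\ell$ times. Then $T_\ell$ is $(n-r)$-thin, so $T_{\ell+1}$ is null by Lemma 3.2. Almost every start therefore needs at least
$$\ell+2=\Big\lceil\frac{n-3s+2}{r-s}\Big\rceil$$
stages. ∎

## E Proof of Theorem 5.4

Delete the $2\nu$ rows and $2\nu$ columns of a largest family of submatrices. All remaining $2\times2$ minors vanish, so the remaining weights have the form $a_ib_j$ with $a_i,b_j>0$. Extend $a$ and $b$ positively to all indices. Then $H(X)-\operatorname{diag}(a)X\operatorname{diag}(b)$ is supported on the deleted rows and columns, and has rank at most $4\nu$. Proposition 5.1 gives termination for $r>4\nu$.

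Now let $r\le\nu$, and take $r$ submatrices from the family. Let $w^{ab}$ be the submatrix of $w$ on the $a$-th row pair and the $b$-th column pair. Choose vectors $u_a,v_a$ with positive entries on the $a$-th pairs and zeros elsewhere.

Let $J$ be rotation of $\mathbb R^2$ by a right angle, and let $\circ$ denote the entrywise product. Define $u'_a,v'_a$ on the same pairs by
$$u_a'\circ u_a=Jw^{aa}(v_a\circ v_a),\qquad v_a'\circ v_a=J(w^{aa})^\top(u_a\circ u_a).$$
Use $u_a,v_a,u'_a,v'_a$ as the columns of $U,V,U_1,V_1$, and put $X=UV^\top$.

The matrix $HX$ is supported on the $r$ chosen submatrices. The definitions give $U_1^\top(HX)V=U^\top(HX)V_1=0$, and $U^\top(HX)V$ is diagonal with positive entries. The map $C\mapsto U_1^\top H(UCV^\top)V_1$ multiplies $C_{ab}$ by
$$\mu_{ab}=\big(Jw^{aa}(v_a\circ v_a)\big)^\top w^{ab}\,J(w^{bb})^\top(u_b\circ u_b).$$
Since $w^{aa}$ and $w^{bb}$ are invertible and $w^{ab}\ne0$, each $\mu_{ab}$ is a nonzero polynomial. A generic choice makes all of them nonzero. Then $U_1^\top(HX)V_1=\operatorname{diag}(\mu_{aa})$ is invertible as well. Lemmas B.2 and B.1 finish the proof. ∎

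## F Proof of Proposition 5.5

Put $\beta=1-1/\kappa$, and let $y>1$ solve $\sum_{j=0}^{q-1}y^j=q/\beta$. Define $a_i=\sum_{j=0}^{q-i}y^j$ for $1\le i\le q$. Then
$$a_1=q/\beta,\qquad a_q=1,\qquad a_{i+1}=(a_i-1)/y.$$
Choose the start whose negative gradient is $Y=\operatorname{diag}((a_1-1)I_r,\dots,(a_q-1)I_r)$.

Twice the decrease in loss produced by $X$ is
$$2\langle Y,X\rangle-\|X\|^2+\frac\beta n(\operatorname{tr}X)^2=\max_{z\in\mathbb R}\Big\{2\langle Y+zI,X\rangle-\|X\|^2-\frac{nz^2}{\beta}\Big\}.$$
For fixed $z$, the best $X$ of rank at most $r$ is a truncated SVD of $Y+zI$. A negative $z$ gives a strictly smaller value than $|z|$. For $z\ge0$, the value is $r[(a_1-1+z)^2-a_1z^2]$, which has its unique maximum at $z=1$. The unique minimizing adapter is therefore $X=\operatorname{diag}(a_1I_r,0,\dots,0)$.

The new negative gradient is
$$Y-X+I=\operatorname{diag}(0,a_2I_r,\dots,a_qI_r),$$
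which is $Y/y$ with its blocks permuted cyclically. The Hessian commutes with this permutation. By induction, every stage multiplies $L-L(W^*)$ by exactly $y^{-2}$.

Finally, Bernoulli's inequality gives
$$1+\frac1{\kappa-1}=\frac1q\sum_{j=0}^{q-1}y^j\ge1+\frac{(q-1)(y-1)}2.$$
Hence $\log y\le y-1\le2/((\kappa-1)(q-1))$, which proves the bound. ∎
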